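# Sorting Out the Complexity of Hard Ball Collisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Elastic collisions of hard balls are a basic model in kinetic theory, molecular simulation and reversible computing. Balls confined by fixed mirrors can carry out any polynomial-space computation. Balls in empty space fly apart after finitely many collisions, and to our knowledge the complexity of predicting them has not been determined. We show that the property behind GroupSort networks, namely that the Jacobian of sorting is a permutation, lets a row of free balls store information through exponentially many collisions. Based on this, we build a computer from identical discs in the plane, with no walls or external forces. We prove that deciding whether two given balls collide by a given time is PSPACE-hard in every dimension $d\ge2$, and PSPACE-complete for numerically stable instances. Estimating the outgoing velocity of one ball to constant accuracy is also PSPACE-hard.

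## 1. Introduction

Place $n$ identical balls in empty space, give them initial velocities, and let them collide elastically. The number of collisions is bounded in terms of $n$ (Burago et al., 1998), but it can be exponential, both in space (Burago & Ivanov, 2021) and in the plane (Qiu, 2026). Following the collisions one at a time can therefore take exponential time. This leaves open whether some other algorithm can predict the outcome quickly.

Known hardness results for mechanical systems rely on one of two resources. Some use fixed obstacles, as in the billiard ball computer of Fredkin & Toffoli (1982), whose prediction problem is PSPACE-complete (Demaine et al., 2022). Others use long-range forces (Reif & Tate, 1993). Both resources return particles to the place where the computation happens. A free system of hard balls has neither, so it must finish computing before it disperses.

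We start from the observation of Anil, Lucas & Grosse (2019) that sorting is a nonlinearity which preserves gradient norm, because its Jacobian is a permutation matrix. A straight row of identical balls sorts its coordinates. A packing of nearly perpendicular rows therefore behaves like a sequence of GroupSort layers, with weights set by the angles between the rows. We use the permutation Jacobian twice. It gives a *memory*, since a small displacement is passed from ball to ball without growing or fading. It also gives *stability*, since polynomially many bits of precision then suffice for exponentially many collisions.

From groups of sizes two and three we build clocks that deliver periodic kicks. These kicks make one long row multiply out an exponentially long word in the symmetric group $S_5$, which is enough to evaluate a quantified Boolean formula. The resulting hardness holds in the smallest possible dimension. On a line there are at most $\binom n2$ collisions, and prediction takes polynomial time.

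## 2. Background

**Notation** Balls have diameter 1 and equal mass. We write $x\in\mathbb R^{dn}$ for their centers and $v$ for their velocities. For a pair $i=\{a,b\}$, put
$$f_i(x)=\tfrac12\big(|x_a-x_b|^2-1\big),\qquad \nu_i(x)=\nabla f_i(x).$$
We write $\Lambda(t)=\operatorname{dist}(t,\mathbb Z)$. Permutations are multiplied from left to right.

### 2.1. Hard Ball Systems

The velocity is constant until some $f_i$ reaches zero with $\langle v,\nu_i\rangle<0$. It then changes by
$$v\leftarrow v-\langle v,\nu_i\rangle\,\nu_i. \tag{1}$$
Since $|\nu_i|^2=2$ at contact, this is a reflection and preserves $|v|$. A motion is *regular* if every contact has nonzero normal speed and no ball touches two others at once. Disjoint pairs may collide simultaneously.

### 2.2. The Prediction Problem

A numerical simulation rounds its state after each collision. We model this as follows.

**Definition 1.** An *$\varepsilon$-motion* follows the law above, except that initially and after each collision time, the state $(x,v)$ may be replaced by a state within distance $\varepsilon$ in which the balls are disjoint.

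An instance of **Collision** consists of rational initial data with disjoint balls, a rational time interval, and two designated balls. The motion is promised to be regular on that interval. The question is whether the designated balls collide during it.

An instance of **Stable Collision** also contains an integer $k$ in unary. The promise is that all $2^{-k}$-motions are regular, have at most $2^k$ collisions in the interval, and agree on the answer. The exact motion is one of these, so hardness of Stable Collision implies hardness of Collision.

### 2.3. GroupSort

GroupSort divides a vector into groups and sorts each group. Identical balls on a line exchange velocities when they meet. After subtracting their diameters, their positions are therefore the sorted positions of free *particles* that pass through one another. The ball with index $a$ carries the particle that currently has rank $a$.

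## 3. Norm Preservation Through Collisions

We describe each sorted group by the gaps between its consecutive coordinates, and we let collisions in one group act on groups at the next level.

**Definition 2.** A *sorting cascade* is a finite collection of groups, each with an integer level, together with a matrix $\Gamma$ indexed by their gaps. Write $\ell(i)$ for the level of gap $i$. We require $\Gamma_{ii}=2$, and $\Gamma_{ji}=-1$ for neighboring gaps in one group. Any other nonzero entry $\Gamma_{ji}$ must have $\ell(j)=\ell(i)+1$, and is called a *coupling*.

A *solution* is a continuous, piecewise linear vector of gaps $y(t)\ge0$ whose slopes change only as follows. When $y_i$ reaches zero with slope $-\sigma<0$, each slope $y_j'$ changes by $\sigma\Gamma_{ji}$. Two gaps may vanish together only if $\Gamma_{ij}=\Gamma_{ji}=0$, and their effects then add.

Without couplings, this is GroupSort applied to free motion. In general, a collision at gap $i$ multiplies $y'$ by
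$$R_i=I-\Gamma e_ie_i^{\mathsf T}.$$
Multiplying the norms of these matrices gives a bound exponential in the number of collisions. The permutation structure gives a much smaller one.

**Theorem 1.** *Suppose a cascade has at most $n$ gaps, levels $0,\dots,D$, and couplings of absolute value at most 6. Then every product of at most $J\ge1$ of the matrices $R_i$ has $\infty$-norm at most $(6nJ)^{D+1}$.*

The proof is in Appendix A. Our cascades have polynomially many levels and exponentially many collisions, so this bound has polynomially many bits.

## 4. Methods

We first construct a cascade that performs a computation, and then realize it with discs.

### 4.1. A Clock

Fix $K\ge2$ and work on the time interval $(-\frac12,\,2^K-\frac12)$. For $0\le k<K$, level $k$ is a group of size three, with gaps $A_k$ and $B_k$. For $k=K,K+1,K+2$, level $k$ is a group of size two, with gap $A_k$. The couplings are
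$$\Gamma_{A_{k+1},A_k}=-3,\quad \Gamma_{A_{k+1},B_k}=-6\quad(k<K),$$
$$\Gamma_{A_{k+1},A_k}=-2\quad(k=K,K+1).$$
We call this cascade a *clock*.

**Lemma 1.** *For any integers $q\ge1$ and $s$, the clock has a solution in which $A_{K+2}$ collides exactly at the times in $s+q\mathbb Z$, always with $\sigma=3q/2$.*

*Proof.* Put $h_k=2^{K-k}$ and $\tau=t+\frac12$. For $k<K$, take
$$y_{A_k}=1-2\Lambda(\tau/h_k),\qquad y_{B_k}=\Lambda(\tau/h_k).$$

The gap $A_k$ collides when $\tau$ is an odd multiple of $h_k/2$, with $\sigma=2/h_k$. This produces the required change $-2/h_k$ in the slope of $B_k$.

The gap $B_k$ collides when $\tau$ is a multiple of $h_k$, with $\sigma=1/h_k$. At these times the slope of $A_k$ must change by $-4/h_k$, and $B_k$ supplies $-1/h_k$. For $k=0$ there is no such time in the interval. For $k\ge1$, exactly one gap at level $k-1$ collides at each such time: either $A_{k-1}$ with $\sigma=1/h_k$, or $B_{k-1}$ with $\sigma=1/(2h_k)$. Each supplies the remaining $-3/h_k$, and that level has no other collisions.

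By the same calculation, the slope of $A_K$ changes by $-3$ at every $t\in\mathbb Z+\frac12$. We may therefore take
$$y_{A_K}=\tfrac32\Lambda(t),\qquad y_{A_{K+1}}=\tfrac32\Lambda(t+\tfrac12).$$
The slope of $A_{K+2}$ then also changes by $-3$ at every $t\in\mathbb Z+\frac12$. Let this gap leave zero at time $s$ with slope $3q/2$. On $[s,s+q]$ it is concave and symmetric, so it first returns to zero at $s+q$, with slope $-3q/2$. Extend it periodically. ∎

Now place a further group at level $K+3$. Couple $A_{K+2}$ to the gaps on the left and right of its $a$-th coordinate, with couplings $w$ and $-w$, where
$$w=\frac{2\kappa}{3q}. \tag{2}$$
At each time in $s+q\mathbb Z$, this adds $\kappa$ to the velocity of the particle of rank $a$. We call this a *periodic kick*.

### 4.2. A Register

Periodic kicks suffice to run programs of the following kind.

**Definition 3.** A *periodic program* consists of an integer $N$, written in binary, and $L\ge5$ instructions $(p_i,a_i,j_i)$, where $0\le a_i<p_i\le N$ and $1\le j_i\le4$. It runs in rounds $r=0,\dots,N-1$. In round $r$ it goes through $i=1,\dots,L$, and applies the transposition $(j_i\ \ j_i{+}1)$ whenever $r\equiv a_i\pmod{p_i}$. It *accepts* if the resulting permutation sends 4 to 5.

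Put
$$H=4L+8,\qquad W=20H+71,\qquad M=W+5,\qquad K=\lceil\log_2(2HN)\rceil+1.$$
The *register* is one group of size $M$ at level $K+3$. Of its particles, $W$ are *markers*, at rest at $1,\dots,W$. The other five are *carriers*, which travel back and forth in five *slots*. Slot $j$ is at
$$P(t)+10j+\tfrac12,\qquad\text{where } P(t)=20\operatorname{dist}(t,2H\mathbb Z).$$

Just after time 0, each slot holds a carrier with velocity 20. The carrier in slot 4 is *tagged* by an extra displacement of $\frac14$. At an integer time $t$, a carrier in slot $j$ has rank $P(t)+11j$, whether or not it is tagged. We can thus address kicks to slots. Each kick below has its own clock.

*Turning:* Every slot receives $-40$ at times congruent to $H$ modulo $2H$, and $+40$ at times congruent to 0 modulo $2H$.

*Instruction $i$:* Slot $j_i$ receives $+10$ and slot $j_i+1$ receives $-10$ at times congruent to $2Ha_i+4i$ modulo $2Hp_i$. These slots receive the same two kicks again one time unit later.

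*Readout:* Slot 5 receives $+80$ at time $t_1=2H(N-1)+H-4$. This kick has period $2HN$, so it occurs only once during the computation.

We observe the cascade on $[t_0,T]$, where
$$t_0=\tfrac1{2400},\qquad T=t_1+1+\tfrac3{800}.$$

**Lemma 2.** *The last gap of the register vanishes during $[t_0,T]$ if and only if the program accepts. Different clocks are attached at ranks at least 9 apart, and every coupling (2) has $|w|\le1$.*

*Proof.* When an instruction fires, its two carriers move with velocities 30 and 10 for one unit of time. They exchange slots, and the second pair of kicks restores velocity 20. The tag remains on its particle and does not affect any rank at an integer time. By induction, at time $t_1$ the tagged carrier occupies the image of slot 4 under the program's permutation.

Until then, no carrier passes $20H+51$. The readout gives the carrier in slot 5 velocity 100. It reaches the last marker $W$ at time $t_1+1+\frac1{400}$ if it is tagged, and at $t_1+1+\frac1{200}$ otherwise. The time $T$ lies strictly between these.

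The turning kicks use the ranks $11j$ and $20H+11j$. Instruction $i$ uses $80i+11j_i+\{0,11,20,31\}$, and the readout uses $20H-25$. These are at least 9 apart. Finally, $|\kappa|\le80$ and $q\ge2H\ge56$, so $|w|\le1$. ∎

### 4.3. Realizing the Cascade with Discs

We arrange the discs as a comb. Its spine is the register, a straight row of discs $D_a=(a,0)$ for $1\le a\le M$. Each clock is a staircase descending to the left.

A clock attached at rank $a$ has discs $b_{-1},\dots,b_{K+2}$ and $c_0,\dots,c_{K-1}$, where $b_{K+2}=D_a$. The gap $A_k$ corresponds to the pair $\{b_{k-1},b_k\}$, and $B_k$ to $\{b_k,c_k\}$. The centers are determined by the unit vectors
$$u_k=b_k-b_{k-1},\qquad u_k'=c_k-b_k.$$

These depend on a small parameter $\rho$. At $\rho=0$, the vectors $u_{K+2},u_{K+1},\dots,u_0$ alternate between $(0,1)$ and $(1,0)$, starting with $(0,1)$, and $u_k'=u_k$. For $\rho>0$, choose successively the nearby unit vectors satisfying
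$$\begin{aligned}
&u_{K+2}\cdot(1,0)=w\rho,\\
&u_k\cdot u_{k+1}=2\rho &&(k=K,K+1),\\
&u_k\cdot u_{k+1}=3\rho,\qquad u_k'\cdot u_{k+1}=-6\rho &&(k<K).
\end{aligned}\tag{3}$$

The comb has $n=M+(4L+11)(2K+3)$ discs. The pairs corresponding to gaps form a tree $E$. We start the discs close to this packing, with each level moving on a scale $\rho$ times that of the preceding level.

**Theorem 2.** *Given a periodic program, one can compute in polynomial time rational initial data for these $n$ discs, and an integer $k$ in unary, with the following properties. Every $2^{-k}$-motion on $[t_0,T]$ is regular and has at most $2^k$ collisions. Only pairs in $E$ collide, and each collides exactly as often as its gap vanishes in the cascade. The same holds when the plane is embedded in $\mathbb R^d$, for any fixed $d\ge2$.*

The proof is in Appendix B. It uses Theorem 1 to control the errors from the angles, from the curvature of the discs, and from rounding.

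## 5. Related Work

Vaserstein (1979) proved that a free system of hard balls has finitely many collisions, answering a question of Sinai. Burago et al. (1998) gave a uniform bound, which Burdzy (2022) improved to $n^{O(n)}$ for identical balls in fixed dimension. Exponential lower bounds are due to Burago & Ivanov (2021) in dimension three and to Qiu (2026) in the plane. From Burago and Ivanov we borrow the method of perturbing right angles and separating scales, so that one contact drives another with negligible feedback. Our clock also produces exponentially many collisions, and we claim no novelty for that fact. We give the construction because we need its exact timing. Athreya et al. (2021) studied collisions as foldings, the same maps that Anil et al. (2019) associate with groups of size two.

Fredkin & Toffoli (1982) built reversible circuits from balls and mirrors. Demaine et al. (2022) proved PSPACE-hardness of that model even when only two balls move at once. Margolus (2002) removed the mirrors in a related lattice model by supplying streams of particles. Reif et al. (1994) proved hardness results for rays among fixed optical elements, and Reif & Tate (1993) did so for inverse-square forces. In our construction, a polynomial number of free, identical balls supports an exponentially long computation.

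The algebraic part of our reduction follows Barrington (1989). Cai & Furst (1991) used his method to characterize PSPACE by exponentially long computations that retain only a constant amount of information between stages. Encoding a counter by its residues goes back at least to Stockmeyer & Meyer (1973), and recovering it in logarithmic depth to Beame et al. (1986). Sorting in pairs was proposed as a norm-preserving activation by Chernodub & Nowicki (2016).

## 6. Polynomial-Space Computation with Free Hard Balls

We first show that periodic programs are expressive enough, and then combine this with the construction above.

**Lemma 3.** *Given a quantified Boolean formula $\Phi$, one can compute in polynomial time a periodic program that accepts if and only if $\Phi$ is true.*

The proof is in Appendix C.

**Theorem 3.** *(Complexity of Hard Ball Prediction) For every fixed $d\ge2$, Stable Collision for identical balls in $\mathbb R^d$ is PSPACE-complete. In particular, Collision is PSPACE-hard.*

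*Proof.* Deciding quantified Boolean formulas is PSPACE-complete (Stockmeyer & Meyer, 1973). Given $\Phi$, apply Lemma 3 and then Theorem 2. The resulting instance satisfies the stability promise. By Lemma 2, the discs $D_{M-1}$ and $D_M$ collide during $[t_0,T]$ exactly when $\Phi$ is true. Membership in PSPACE follows by simulation with rounding, as shown in Appendix D.1. ∎

The discs in this construction move by exponentially small amounts. One additional disc makes the answer visible at unit scale and removes the time limit.

**Corollary 1.** *Given $\Phi$, one can compute in polynomial time rational initial data for identical discs in the plane, one of them designated, as follows. The motion is regular through the last collision of the designated disc. Its outgoing velocity is within $1/100$ of $(7/8,0)$ if $\Phi$ is true, and within $1/100$ of $(1,0)$ if $\Phi$ is false.*

This holds under any energy-conserving rule for later multiple collisions among the other discs. The proof is in Appendix D.2.

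## 7. Conclusion

We showed that identical discs in an empty plane can perform any polynomial-space computation before they disperse. The permutation Jacobian of sorting supplies both the memory and the numerical stability. Unless P = PSPACE, no polynomial-time algorithm predicts free hard balls in dimension two or higher. Our instances use polynomially many bits of precision, so they do not address typical initial data. We also do not know whether Collision lies in PSPACE without the stability promise.

## References

Anil, C., Lucas, J., and Grosse, R. Sorting out Lipschitz function approximation. *ICML*, 2019.

Athreya, J. S., Burdzy, K., and Duarte, M. On pinned billiard balls and foldings. *Indiana Univ. Math. J.*, 2021.

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 1989.

Beame, P., Cook, S., and Hoover, H. J. Log depth circuits for division and related problems. *SIAM J. Comput.*, 1986.

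Burago, D., Ferleger, S., and Kononenko, A. Uniform estimates on the number of collisions in semi-dispersing billiards. *Ann. of Math.*, 1998.

Burago, D. and Ivanov, S. Examples of exponentially many collisions in a hard ball system. *Ergodic Theory Dynam. Systems*, 2021.

Burdzy, K. An improved upper bound on the number of billiard ball collisions. 2022. arXiv:2107.10362.

Cai, J.-Y. and Furst, M. PSPACE survives constant-width bottlenecks. *Int. J. Found. Comput. Sci.*, 1991.

Chernodub, A. and Nowicki, D. Norm-preserving orthogonal permutation linear unit activation functions (OPLU). Preprint, 2016.

Demaine, E. D., Hearn, R. A., Hendrickson, D., and Lynch, J. PSPACE-completeness of reversible deterministic systems. *Machines, Computations, and Universality*, 2022.

Fredkin, E. and Toffoli, T. Conservative logic. *Int. J. Theor. Phys.*, 1982.

Margolus, N. Universal cellular automata based on the collisions of soft spheres. In *Collision-Based Computing*, 2002.

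Qiu, H. Example of exponentially many collisions of identical hard disks in the plane. arXiv:2610.14282, 2026.

Reif, J. H. and Tate, S. R. The complexity of N-body simulation. *ICALP*, 1993.

Reif, J. H., Tygar, J. D., and Yoshida, A. Computability and complexity of ray tracing. *Discrete Comput. Geom.*, 1994.

Stockmeyer, L. J. and Meyer, A. R. Word problems requiring exponential time. *STOC*, 1973.

Vaserstein, L. N. On systems of particles with finite-range and/or repulsive interactions. *Commun. Math. Phys.*, 1979.

# Appendices

## A. Products of Collision Matrices

*Proof of Theorem 1.* Write $R_i=S_i+U_i$, where $U_i$ contains the coupling terms. The matrix $S_i$ describes the effect on the gaps of exchanging two neighboring coordinates in one group.

Any product of the $S_i$ therefore describes a permutation of the coordinates within each group. Each new gap is, up to sign, a sum of consecutive old gaps. Such a product has $\infty$-norm at most $n$, regardless of its length.

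Each $U_i$ has at most one nonzero column, has norm at most 6, and raises the level by one. Expand a product of at most $J$ factors $S_i+U_i$. Terms with more than $D$ factors of type $U$ vanish. The remaining terms have total norm at most
$$\sum_{s=0}^{D}J^s\,6^s\,n^{s+1}\le(6nJ)^{D+1}.\qquad ∎$$

## B. Discs Follow the Cascade

Here we prove Theorem 2. We write $O^*(z)$ for a quantity bounded by $2^{n^C}z$, where the constant $C$ is independent of the program and of $\rho$. We take $\rho=2^{-n^{C'}}$ for a sufficiently large integer constant $C'$. Since $K,H\le n$ and every clock period is at most $2^K$, the time $T$ and all gaps and slopes of the cascade are $O^*(1)$.

### B.1. The Packing

Let $x^\rho$ be the configuration of Section 4.3. We claim that every pair outside $E$ is at distance at least $1+\rho/2$.

At $\rho=0$, all centers are distinct points of $\mathbb Z^2$, so we need only consider lattice neighbors. A clock attached at $a$ lies on the four diagonals $X-Y-a\in\{-1,0,1,2\}$. By Lemma 2, different clocks have no neighboring discs.

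Within a clock, the only neighbors outside $E$ are the pairs $\{c_k,b_{k+2}\}$. By (3),
$$(b_{k+2}-c_k)\cdot u_{k+1}=(u_{k+1}+u_{k+2}-u_k')\cdot u_{k+1}\ge1+8\rho.$$

The clock discs at height $-1$ are $b_{K+1}$, $b_K$ and $c_{K-2}$. The only register neighbor of $b_{K+1}$ is $D_a$, and this pair belongs to $E$. By (3), the vertical components of $u_{K+1}$ and $u_{K-1}$ are $(2-w)\rho$ and $(3-w)\rho$, up to $O(\rho^2)$. Hence $b_K$ and $c_{K-2}$ have heights
$$-1-(2-w)\rho+O(\rho^2)\qquad\text{and}\qquad-1-(5-2w)\rho+O(\rho^2).$$
Since $|w|\le1$, the claim follows.

For two distinct pairs in $E$ sharing a disc, $\langle\nu_j,\nu_i\rangle$ at $x^\rho$ is the cosine of their angle at that disc. For disjoint pairs it is zero at every configuration. Thus (3) gives
$$\rho^{\ell(i)-\ell(j)}\langle\nu_j(x^\rho),\nu_i(x^\rho)\rangle=\Gamma_{ji}+O(\rho^2). \tag{4}$$

### B.2. Separation of Events

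Put $\theta=1/1200$ and $\eta=\theta\,2^{-K-1}$. The cascade has three properties on $[0,T+2\theta]$.

**(a)** *All collisions occur at multiples of $\theta$.* Clock collisions occur at multiples of $\frac12$. At integer times, carriers are at multiples of $\frac14$. Their velocities belong to $\{\pm20,10,30,100\}$, and two carriers meet only with relative speed 20. Each of these speeds divides 300, which proves (a).

**(b)** *Two gaps whose pairs share a disc never vanish together.* For $k<K$, the gaps $B_k$, $A_k$ and $A_{k+1}$ vanish when $t+\frac12$ is, respectively, a multiple of $h_k$, an odd multiple of $h_k/2$, and an odd multiple of $h_k/4$. The gaps $A_K$ and $A_{K+2}$ vanish only at integers, and $A_{K+1}$ only on $\mathbb Z+\frac12$. No register gap vanishes at an integer time.

It remains to exclude three coinciding particles in the register. Suppose an instruction exchanges two carriers, with tag displacements $\alpha$ for the rear one and $\beta$ for the front one. They meet at a position congruent to $\frac12+(3\beta-\alpha)/2$ modulo 1. This is $\frac12$, $\frac38$ or $\frac78$, so no marker is there. The other carriers remain in their own slots.

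**(c)** *Gaps and collision speeds have uniform lower bounds.* All slopes are multiples of $2^{-K}$. At multiples of $\theta$, all gaps are multiples of $\theta2^{-K}$. Consider a *block* $[t_*-\theta/2,\,t_*+\theta/2]$ with $t_*\in\theta\mathbb Z$. A gap that does not vanish at $t_*$ is at least $\eta$ throughout the block, by linear interpolation. A gap that does vanish equals $\sigma|t-t_*|$ there, with $\sigma\ge2^{-K}$.

Both $t_0$ and $T$ are odd multiples of $\theta/2$. Hence blocks tile $[t_0,T]$, and we will follow the motion for one further block.

### B.3. Initial Data

Put $\mu=\rho^{K+4}$ and $\delta=\mu\rho^{K+3}$, so that $\mu^2=\rho\delta$. Choose $\xi$ and $\zeta$ with
$$\langle\nu_i(x^\rho),\xi\rangle=\mu\rho^{\ell(i)}y_i(t_0),\qquad
\langle\nu_i(x^\rho),\zeta\rangle=\mu\rho^{\ell(i)}y_i'(t_0)\qquad(i\in E).$$
To do this, root the tree at $D_M$ and give that disc zero displacement and velocity. For each child, take its parent's value and add the required multiple of the unit vector from parent to child. Then $\xi,\zeta=O^*(\mu)$.

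Start from $(x^\rho+\xi,\zeta)$. The discs are disjoint, by B.1 and because all $y_i(t_0)\ge\eta$. We analyze an arbitrary $\mu^2$-motion from this state.

### B.4. Accumulation of Errors

Let $J=n\lceil T/\theta+2\rceil$, and consider the motion as long as it is regular and has had at most $J$ collisions. Collisions preserve $|v|$, so $v$ and $x-x^\rho$ remain $O^*(\mu)$. By B.1, no pair outside $E$ touches.

Define the scaled gaps and their intercepts and slopes by
$$Y_i(t)=\frac{f_i(x(t))}{\mu\rho^{\ell(i)}},\qquad Z(t)=\big(Y-tY',\;Y'\big)\in\mathbb R^{E\times2}.$$
Let $Z_0$ be the corresponding matrix for the cascade at $t_0$. The initial error is $O^*(\mu^2/\delta)=O^*(\rho)$. Afterward, $Z$ changes in three ways.

1. During free flight, $f_i''=|v_a-v_b|^2=O^*(\mu^2)$. The total change in $Z$ is $O^*(\rho)$.
2. A permitted perturbation changes $f_i$ and $f_i'$ by $O(\mu^2)$. It therefore changes $Z$ by $O^*(\rho)$.
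3. At a collision of pair $i$, equations (1) and (4) show that $Y'$ is multiplied by $R_i+O^*(\rho)$. This matrix differs from the identity only in column $i$. It fixes $Y$, because $Y_i=0$, so it multiplies both columns of $Z$.

Suppose the pairs that have collided so far are $i_1,\dots,i_s$, listing simultaneous collisions in any order. We claim that
$$Z(t)=R_{i_s}\cdots R_{i_1}Z_0+O^*(\rho). \tag{5}$$

By Theorem 1, all products of at most $J$ of the $R_i$ have norm at most some $B=O^*(1)$. As long as $\|Z\|_\infty\le B\|Z_0\|_\infty+1$, the errors introduced above have total size $O^*(\rho)$. Each is subsequently multiplied by a matrix of norm at most $B$. This gives (5), with error less than 1 for our choice of $\rho$. The assumed bound on $Z$ therefore persists by induction.

### B.5. The Order of Collisions

We show by induction over blocks that the motion is regular and has exactly the cascade's collisions in each block. In particular, it has fewer than $J$ collisions, so B.4 applies throughout.

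Let $\mathcal H$ be the set of gaps vanishing at the midpoint $t_*$ of the current block. By (b), these pairs are disjoint, and their matrices $R_i$ commute. Suppose that so far in this block exactly the pairs in $\mathcal H'\subseteq\mathcal H$ have collided, once each. By (5), $Y$ and $Y'$ are within $O^*(\rho)$ of the value and slope of
$$y(t_*)+(t-t_*)\Big(\prod_{i\in\mathcal H'}R_i\Big)y'(t_*-). \tag{6}$$

For $i\in\mathcal H\setminus\mathcal H'$, coordinate $i$ of (6) is $-\sigma_i(t-t_*)$, with $\sigma_i\ge2^{-K}$. This pair has strictly negative slope. It can touch only within $O^*(\rho)$ of $t_*$, and must have collided by the end of that window.

For $i\in\mathcal H'$, the slope is $\sigma_i+O^*(\rho)>0$. This pair cannot touch again in the block.

Finally, let $j\notin\mathcal H$. Outside the window just described, $\mathcal H'$ is empty or equals $\mathcal H$, so (6) agrees with the cascade. Inside the window, (6) is within $O^*(\rho)$ of $y(t_*)$. In both cases $Y_j\ge\eta-O^*(\rho)\ge\eta/2$.

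Thus only the disjoint pairs in $\mathcal H$ touch, and each collides once with nonzero normal speed. This completes the induction.

The initial data can be computed to polynomially many bits in polynomial time, since (3) expresses each direction angle as a signed sum of arccosines. Round them to within $\mu^2/2$, keeping $D_M$ exactly at rest at $(M,0)$, and choose $k$ by $2^{-k}=\mu^2/2$. Then $k$ is polynomial in $n$ and $J\le2^k$. Every $2^{-k}$-motion of the rounded data is a $\mu^2$-motion of the original data. The estimates in B.4 and B.5 allow perturbations out of the plane, so they hold in $\mathbb R^d$. ∎

## C. Periodic Programs

We use the following form of the theorem of Barrington (1989). There are two 5-cycles in $S_5$ whose commutator is a 5-cycle. Given a fan-in-two Boolean circuit of depth $D$ and a 5-cycle $c$, one can construct, in time polynomial in $4^D$ and the circuit size, a list of at most $4^D$ instructions. Each reads one input bit and selects one of two permutations. Their product is $c$ if the circuit accepts, and the identity otherwise.

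*Proof of Lemma 3.* We may assume that
$$\Phi=\exists z_1\forall z_2\cdots\exists z_{m-1}\forall z_m\ \varphi(z),$$
where $\varphi$ is in 3-CNF. Since $m$ is even, $\Phi$ is the value of a complete binary NAND tree of depth $m$ whose leaves are the values $\varphi(z)$.

**A long product.** Let $\gamma=(1\,2\,3\,4\,5)$. By conjugation, we can choose 5-cycles $\alpha,\beta$ with $\alpha\beta\alpha^{-1}\beta^{-1}=\gamma^{-1}$. Choose $g_0,\dots,g_3$ so that the conjugates $g_s\gamma g_s^{-1}$ are $\alpha,\beta,\alpha^{-1},\beta^{-1}$, in that order. For bits $b_0,b_1$,
$$\gamma^{\operatorname{NAND}(b_0,b_1)}=\gamma\prod_{s=0}^3g_s\,\gamma^{b_{s\bmod2}}\,g_s^{-1}.$$

Put $N=4^m$. For $0\le r<N$, let $s_1,\dots,s_m$ be its base-four digits, most significant first. Put $G_j=g_{s_1}\cdots g_{s_j}$, with $G_0$ the identity. For $j<m$, let $\chi_j$ be the indicator of $s_{j+1}=\dots=s_m=0$. Let $\chi_m=\varphi(s_1\bmod2,\dots,s_m\bmod2)$.

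Expand the identity above recursively, and assign the leading factor at each internal node to its first leaf. This gives
$$\gamma^{[\Phi]}=\prod_{r=0}^{N-1}\pi_r,\qquad \pi_r=\prod_{j=0}^m\big(G_j\gamma G_j^{-1}\big)^{\chi_j}, \tag{7}$$
where $[\Phi]$ is the truth value of $\Phi$.

The $j$-th factor of $\pi_r$ is the product, over all 24 five-cycles $c$, of $c$ raised to the indicator of
$$\chi_j=1\quad\text{and}\quad G_j\gamma G_j^{-1}=c. \tag{8}$$
Each predicate (8) has a circuit of depth $O(\log|\Phi|)$ in the bits of $r$, obtained by evaluating $\varphi$ and the product $G_j$ with balanced trees.

**Reading the counter from residues.** Let $Q$ be the product of the first $2m$ primes. Then $Q\ge N$, and each of these primes is at most $N$ and polynomial in $m$. Use the indicators of $r\equiv a\pmod p$ as input bits.

Precompute integers $0\le e_{p,a}<Q$ that are congruent to $a$ modulo $p$ and to zero modulo the other primes. Then
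$$r=\Big(\sum_pe_{p,\,r\bmod p}\Big)\bmod Q.$$
The sum is less than $2mQ$. It can be computed by carry-save addition, compared in parallel with the $2m$ possible multiples of $Q$, and reduced by one subtraction. This takes depth $O(\log m)$, and the circuit can be constructed in polynomial time.

**The program.** Compose these circuits and apply Barrington's theorem to each predicate (8). Concatenating the results gives a polynomial-length list whose product in round $r$ is $\pi_r$.

Each instruction in this list is an unconditional permutation followed by a permutation conditioned on one congruence. An unconditional permutation uses the congruence $r\equiv0\pmod1$. Write every permutation as a product of adjacent transpositions, and pad with canceling pairs to ensure $L\ge5$. By (7), the resulting periodic program sends 4 to 5 exactly when $\Phi$ is true. ∎

## D. Simulation and Readout

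### D.1. Membership in PSPACE

Store the current free flight as $x(t)=A+tB$, with $A$ and $B$ rational. The next contact time is a root of one of $\binom n2$ rational quadratics. These roots can be compared exactly in polynomial time, with each other, with the previous collision time, and with the end of the interval. We can thus find the next collision time $t_c$ and all pairs colliding then. The resulting state $(x,v)$ has entries in $\mathbb Q(t_c)$.

Dilate $x$ slightly, so that all balls become disjoint. Then choose dyadic $A',B'$ such that $(A'+t_cB',B')$ is still a disjoint state and is within $2^{-k}$ of $(x,v)$. Continuing in this way produces a $2^{-k}$-motion.

By the promise, there are at most $2^k$ collisions, so the perturbations have total size at most 1. Positions and velocities are therefore bounded exponentially in the input length. A fixed polynomial number of bits then suffices at every step. The simulation uses polynomial space, and the promise guarantees that its answer is correct. ∎

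### D.2. Outgoing Velocities

*Proof of Corollary 1.* Use the exact motion of the planar instance from Theorem 3. Below, $o(1)$ denotes an error of size $O^*(\rho)$.

If $\Phi$ is false, $D_M$ remains exactly at rest through time $T+\theta$. If $\Phi$ is true, it is struck at time $T-\frac1{800}+o(1)$ and acquires horizontal velocity $(100+o(1))\delta$. At times $T+o(1)$, its horizontal coordinate is therefore $M+\lambda\delta$, where $\lambda=0$ in the first case and $\lambda=\frac18+o(1)$ in the second.

Add a probe disc moving down the line $X=M+\delta$ with speed $1/\delta$, timed to reach height 1 at time $T$. Its first contact is with $D_M$, at time $T+o(1)$. By B.5, no other pair touches then. The unit vector from the probe to $D_M$ has horizontal component $-(1-\lambda)\delta$. By (1), the probe and $D_M$ leave with velocities
$$(1-\lambda,\,0)+o(1)\qquad\text{and}\qquad(\lambda-1,\,-1/\delta)+o(1),$$
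respectively.

It remains to show that neither collides again. They separate from each other. Until one of them has a further collision, conservation of energy bounds the speed of every other disc by $O^*(\mu)$.

The probe starts at distance at least $\sqrt2-o(1)$ from those discs, and at least $1-o(1)$ to their right. It moves right with speed at least $\frac78-o(1)$, so it never meets them.

The disc $D_M$ passes below the whole comb within time $O(n\delta)$ and stays below it. During this time it moves horizontally by $o(1)$, so it could meet only $D_{M-1}$. Let $r$ be its position relative to $D_{M-1}$ when the probe strikes. By B.5, $|r|^2\ge1+\eta\delta$, and the vertical component of $r$ is $O^*(\mu)$. Any subsequent relative displacement $\Delta$ has horizontal component $O(\delta)|\Delta|$. Hence
$$|r+\Delta|^2\ge|r|^2-O^*(\mu)|\Delta|+|\Delta|^2\ge1+\eta\delta-O^*(\mu^2)>1,$$
because $\mu^2=\rho\delta$.

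Thus the probe has exactly one collision, and its outgoing velocity is as claimed. ∎
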